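# Minimax Covariance Estimation for Sparse and Dense Functional Data under Spatial Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves attached to the points of a planar point process are observed with noise at random times. Each curve has a spatially correlated component and an independent nugget, and the target is the isotropic space–time covariance of the correlated component. Zhang and Li (2022) bounded the $L^2$ error of a tensor product spline estimator in this model. Their bound is a three-dimensional smoothing rate for sparse data, and no amount of infill makes it parametric. Under weaker assumptions, we show that least squares on a smaller spline space attains one-dimensional rates, and the parametric rate under moderate infill. When the smoothness in the spatial lag exceeds two, we prove a matching lower bound, logarithmic factors included, for every site density and every sampling frequency. This determines the minimax rate and its phase transitions.

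## 1 Introduction

### 1.1 Literature review

Principal component analysis of discretely observed curves starts from an estimate of their covariance (Yao et al., 2005). For independent curves, Li and Hsing (2010) and Zhang and Wang (2016) described how the error changes from sparse to dense sampling. Cai and Yuan (2010) showed that tensor product smoothness gives nearly one-dimensional rates. Gupta and Sriperumbudur (2026) and Yan and Yao (2026) give recent minimax results.

Spatially dependent curves come from a single realization of a random field. Zhang and Li (2022), henceforth ZL, studied the covariance $R(u,t,t')$ between two curves at distance $u$. Suppose the region has area of order $n$, with about $L$ sites per unit area and $M$ measurements per curve. For splines of orders $p_s,p_t$ with $K_s,K_t$ knots, their main result (Theorem 4.1) states that the $L^2$ error is

$$
O_p\Big[n^{-1/2}\Big\{\sqrt{K_s}+\sqrt{\frac{K_sK_t}{LM}}+\sqrt{\frac{K_sK_t^2}{L^2M^2}}\Big\}+K_s^{-p_s}+K_t^{-p_t}\Big].\tag{1}
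$$

The closest later work is Hu and Dette (2026), which follows a study of the mean by Dette and Hu (2026). Under sub-Gaussian conditions, they bound the uniform error at a fixed lag and show that infill reduces the terms due to temporal sampling. They allow anisotropy and local stationarity, and their target and loss differ from those of ZL. For scalar fields, kernel covariance estimators are known to reach the parametric rate when the sites are dense enough (Hall et al., 1994; Hall and Patil, 1994). We know of no lower bound for the problem of ZL.

### 1.2 Motivating examples

Take $p_s=p_t=4$, which corresponds to the cubic splines used by ZL, and assume their smoothness condition.

**Example 1: sparse curves without infill.** The London house prices analyzed by ZL have between 5 and 12 records per curve, which suggests bounded $L$ and $M$. The best value of (1) is then $n^{-4/11}$. We obtain $n^{-4/9}$, a rate that (1) gives without infill only if $M$ grows polynomially.

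**Example 2: a slowly densifying network.** Let $L\asymp n^{1/8}$ with $M$ bounded, or let $L\asymp M\asymp n^{1/16}$. The best value of (1) is $n^{-4/9}$, and it stays there however much $L$ and $M$ increase. We obtain $n^{-1/2}$.

### 1.3 Our contributions

Let $R$ have mixed smoothness $\alpha$ in the lag and $\beta$ in each time argument. Put

$$
\rho_n=n^{-1/2}+(nL^2)^{-\frac{\alpha}{2\alpha+1}}+(nLM)^{-\frac{\beta}{2\beta+1}}+(nL^2M^2)^{-\frac{\beta}{2\beta+1}}\{\log(nL^2M^2)\}^{\iota},\tag{2}
$$

where $\iota=1$ if $\alpha=\beta$ and $\iota=1/2$ otherwise. We construct an estimator with error $O_p(\rho_n)$ for all $\alpha,\beta>1$. For $\alpha>2$ we prove that no estimator does better. The assumptions of ZL imply ours, and they give $\alpha>2$ whenever $p_s\ge2$.

The improvement has two sources. First, the variance that survives infill does not grow with the number of knots. Second, ZL assume mixed derivatives, which a full tensor product does not exploit. We use a hyperbolic cross, a classical device in approximation (Dũng et al., 2018) and in curve estimation (Neumann, 2000). The main difficulty in the lower bound is that every alternative must be positive definite on the whole plane.

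Section 2 describes the model, Section 3 the estimator and Section 4 the results. Section 5 discusses what remains open. All proofs are in Sections S.1–S.3.

## 2 Model and assumptions

### 2.1 The random field

Let $T=[0,1]$. At sites $s\in\mathcal N\subset\mathcal D_n\subset\mathbb R^2$ and times $t\in\mathcal T_s\subset T$ we observe

$$
Y(s,t)=X(s,t)+U_s(t)+\epsilon_{s,t}.
$$

The nuggets $U_s$ are independent across sites, and the errors $\epsilon_{s,t}$ are independent across measurements. The three components are mutually independent and the processes are jointly measurable. As in the theory of ZL, all means are zero, and

$$
\operatorname{cov}\{X(s,t),X(s',t')\}=R(|s-s'|,t,t').
$$

We estimate $R$ up to a fixed lag, which we take as the unit of length. The loss is the Lebesgue $L^2$ norm $\|\cdot\|$ on $H=[0,1]^3$.

### 2.2 Sampling of locations and times

The sites form a simple point process with intensity functions (factorial moment densities) $\lambda_{s,k}$, $k\le4$. Given the sites, the sets $\mathcal T_s$ are independent copies of a simple point process with intensities $\lambda_{t,1}$ and $\lambda_{t,2}$. This design is independent of $(X,U,\epsilon)$. The intensities are unknown and need not be continuous.

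## 3 Estimation method

### 3.1 The criterion

A *pair* consists of two measurements $(s,t)$ and $(s',t')$, in order, with $0<|s-s'|\le1$. For a finite-dimensional space $\mathcal V$ of functions on $H$, we use the criterion of ZL:

$$
\widehat R\in\operatorname*{argmin}_{g\in\mathcal V}\sum_{\text{pairs}}\{Y(s,t)Y(s',t')-g(|s-s'|,t,t')\}^2.\tag{3}
$$

### 3.2 The spline space

Fix an integer $q>\max(\alpha,\beta)$. For $j\ge0$, let $\mathcal B_j$ be the splines of order $q$ on $2^j$ equal subintervals of $T$. Let $\mathcal S_K$ be the splines of order $q$ with knots

$$
u_m=(m/K)^\kappa,\quad m=0,\dots,K,\qquad\kappa=\frac{2\alpha+1}{2\alpha+2}.\tag{4}
$$

These knots are farther apart near lag zero, where pairs are scarce. Define

$$
b_{jk}=2^{-2\beta(j+k)},\qquad v_{jk}=\frac{(1+2^j/M)(1+2^k/M)}{nL^2},
$$

$$
K^*_{jk}=\min\big\{(b_{jk}/v_{jk})^{1/(2\alpha+1)},\ (b_{jk}\,n\log^2n)^{1/(2\alpha)}\big\}.
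$$

Let $\mathcal J$ consist of the $(j,k)$ with $K^*_{jk}\ge1$ and $2^{\max(j,k)}\le(nLM)^{1/(2\beta+1)}$. For these indices, let $K_{jk}$ be the largest power of two not exceeding $K_{jk}^*$. We take

$$
\mathcal V=\sum_{(j,k)\in\mathcal J}\mathcal S_{K_{jk}}\otimes\mathcal B_j\otimes\mathcal B_k.\tag{5}
$$

Thus fine temporal features are resolved coarsely in the lag. Computing $\widehat R$ is an ordinary least squares problem in products of B-splines.

## 4 Theoretical properties

The strong mixing coefficient of two $\sigma$-fields is the supremum of $|P(A\cap B)-P(A)P(B)|$ over their events. Let $\operatorname{mix}_X(h)$ be its supremum over the $\sigma$-fields generated by $X$ on two spatial sets at distance at least $h$. Define $\operatorname{mix}_{\mathcal N}(h)$ likewise. Let $D_{l,h}$ be the $q$th forward difference with step $h>0$ in the $l$th variable, set to zero where it is undefined.

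Fix $C_0\ge1$, $\nu>4$, $\delta_1>2\nu/(\nu-4)$ and $\delta_2>0$. The sequences $L=L_n\ge1$ and $M=M_n\ge1$ are arbitrary.

**Assumption 1.** $\mathcal D_n$ contains a disc of radius $\sqrt n/C_0$ and lies in a disc of radius $C_0\sqrt n$.

**Assumption 2.** $E|X(s,t)|^\nu$, $EU_s(t)^2$ and $E\epsilon_{s,t}^2$ are at most $C_0$.

**Assumption 3.** $\operatorname{mix}_X(h)\le C_0h^{-\delta_1}$.

**Assumption 4.** $\operatorname{mix}_{\mathcal N}(h)\le C_0e^{-\delta_2h}$, $\lambda_{s,2}\ge L^2/C_0$, and $\lambda_{s,k}\le C_0L^k$ for $k\le4$.

**Assumption 5.** $M/C_0\le\lambda_{t,1}\le C_0M$ and $\lambda_{t,2}\le C_0M^2$.

**Assumption 6.** $R$ is continuous on $H$. With $(\gamma_1,\gamma_2,\gamma_3)=(\alpha,\beta,\beta)$, for every $e\subseteq\{1,2,3\}$ and all steps $h_l$,

$$
\sup_u\Big\|\Big(\prod_{l\in e}D_{l,h_l}\Big)R(u,\cdot,\cdot)\Big\|_{L^2(T^2)}\le C_0\prod_{l\in e}h_l^{\gamma_l}.
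$$

Assumptions 1–5 follow from those of ZL when $M_n$ is bounded away from zero. Their Assumption 7 requires all mixed derivatives of $R$ up to order $(p_s,p_t,p_t)$ to be Hölder continuous with some exponent $a\in(0,1]$. It implies our Assumption 6 with

$$
\alpha=p_s+a/3,\qquad\beta=p_t+a/3.\tag{6}
$$

To see this, view $D_{l,h_l}$ as a product of $q$ first differences, and write $p_s$ or $p_t$ of them as integrals of derivatives. At least one first difference remains in each variable of $e$. Using the one with the smallest step gives the further factor $\min_{l\in e}h_l^a\le\prod_{l\in e}h_l^{a/3}$.

**Theorem 4.1.** *Let $\alpha,\beta>1$. The estimator given by (3) and (5) satisfies*

$$
\|\widehat R-R\|=O_p(\rho_n),
$$

*uniformly over all models satisfying Assumptions 1–6. In particular, if Assumption 6 is replaced by Assumption 7 of ZL and $\alpha,\beta$ are as in (6), then*

$$
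\|\widehat R-R\|=O_p\Big\{n^{-1/2}+(nL^2)^{-\frac{p_s}{2p_s+1}}+(nLM)^{-\frac{p_t}{2p_t+1}}\Big\}.\tag{7}
$$

**Remark (Comparison with ZL).** For every choice of knots, (1) is at least of order $n^{-p_s/(2p_s+1)}+(nLM)^{-p_t/(2p_t+1)}$. So (7) is never larger than (1), and it is smaller by a power of $n$ in both examples of Section 1.2.

The next theorem shows that every term of $\rho_n$ is necessary.

**Theorem 4.2.** *Let $\alpha>2$ and $\beta>1$. There is $c>0$ such that, for every sequence of designs satisfying Assumptions 1, 4 and 5,*

$$
\liminf_{n\to\infty}\ \inf_{\widetilde R}\ \sup\ P(\|\widetilde R-R\|\ge c\rho_n)\ge\tfrac14.
$$

*The infimum is over all estimators. The supremum is over laws of $(X,U,\epsilon)$ satisfying Assumptions 2, 3 and 6, and may be restricted to Gaussian laws with dependence range at most one.*

**Remark (Infill).** In this range of smoothness, the rate $n^{-1/2}$ is attainable if and only if

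$$
L\gtrsim n^{1/(4\alpha)}\quad\text{and}\quad LM\gtrsim n^{1/(2\beta)}.
$$

Extra sites can therefore replace repeated measurements, but repeated measurements cannot replace infill.

**Remark (From sparse to dense curves).** Let $L$ be bounded. The best rate over all $M$ is $n^{-\alpha/(2\alpha+1)}$. It is reached

- for every $M$, if $\alpha<\beta$;
- exactly when $M\gtrsim(\log n)^{2+1/\alpha}$, if $\alpha=\beta$;
- exactly when $M\gtrsim n^{(\alpha-\beta)/\{\beta(2\alpha+1)\}}$, if $\alpha>\beta$.

Each threshold is of smaller order than the transition point $n^{1/(2\beta)}$ suggested by the analysis of ZL.

**Remark (The class of ZL).** Let $p_s\ge2$. With $(\alpha,\beta)=(p_s+a,p_t+a)$, the alternatives in Parts I–III of Section S.3.2 satisfy Assumption 7 of ZL with bounded Hölder constants, because each uses at most one wavelet level. Hence (7), with $p_s+a$ and $p_t+a$ in place of $p_s$ and $p_t$, is a lower bound on their class. No larger exponents in (7) are valid for all $a>0$.

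The gain from infill needs neither mixed smoothness nor a new estimator.

**Theorem 4.3.** *Suppose Assumptions 1–5 hold, and that $\partial_u^{p_s}R$, $\partial_t^{p_t}R$ and $\partial_{t'}^{p_t}R$ are continuous and bounded by $C_0$. Let $\mathcal V$ be the full tensor product space of ZL, with orders $p_s,p_t$ and $K_s,K_t$ equal subintervals. If $K_s^2K_t^4\log^3n=o(n)$, then*

$$
\|\widehat R-R\|=O_p\Big[n^{-1/2}\Big\{1+\frac{\sqrt{K_s\log(2K_s)}}{L}\Big(1+\frac{K_t}{M}\Big)\Big\}+K_s^{-p_s}+K_t^{-p_t}\Big].
$$

*The factor $\log(2K_s)$ disappears if the lag knots are given by (4) with $\alpha=p_s$.*

**Remark (Lags near zero).** The expected number of site pairs within distance $h$ is of order $nL^2h^2$. The first diagonal entry of the Gram matrix of ZL therefore has mean of order $K_s^{-2}K_t^{-2}$, so the eigenvalue lower bound $cK_s^{-1}K_t^{-2}$ in their Lemma 5 cannot hold. We use none of their lemmas. This scarcity of short lags explains the logarithm above. It also forces some strengthening of their condition on the knots: if $L$ is bounded and $K_s^2/n\to\infty$, the first B-spline meets no data with probability tending to one.

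**Remark (Principal components).** Suppose $R(u,\cdot,\cdot)=\sum_j\mathcal C_j(u)\psi_j\otimes\psi_j$, and that $\psi_j$ belongs to a simple nonzero eigenvalue of $\int_0^1R\,du$. Define $\widehat\psi_j$ and $\widehat{\mathcal C}_j$ from $\widehat R$ as in ZL. The Davis–Kahan inequality gives $\|\widehat\psi_j-\psi_j\|=O_p(\rho_n)$ for a suitable sign. Therefore

$$
\|\widehat{\mathcal C}_j-\mathcal C_j\|\le\|\widehat R-R\|+2\|R\|\,\|\widehat\psi_j-\psi_j\|=O_p(\rho_n),
$$

which improves their Theorem 4.4 under infill.

## 5 Discussion

For $\alpha>2$ and $\beta>1$, Theorems 4.1 and 4.2 identify $\rho_n$ as the minimax rate for all $L,M\ge1$. Its four terms correspond to four sample sizes: the area, the number of nearby site pairs, the number of measurements, and the number of nearby measurement pairs.

Some questions remain. For $1<\alpha\le2$, our lower bounds cover only the first and third terms of (2), and the fourth with $\iota=1/2$. They match the upper bound when $L\gtrsim n^{1/(4\alpha)}$, for example, but we do not claim optimality in general there. On the class of ZL with a fixed $a$, we locate the effective smoothness only between $p+a/3$ and $p+a$, for $p=p_s,p_t$. Finally, our theory, like theirs, takes the mean and the smoothness as known.

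## S.1 Notation

Constants $C,c>0$ depend only on the fixed constants of Section 4, the smoothness indices and the spline orders. We assume that $n$ is large. Write $z=(u,t,t')$ and

$$
\mathbb P_nF=\frac1{nL^2M^2}\sum_{\text{pairs}}F(|s-s'|,t,t').
$$

Inside $\mathbb P_n$, the symbol $YY'$ means $Y(s,t)Y(s',t')$. Campbell's formula and polar coordinates give $E\mathbb P_nF=\int F\,d\pi$, where $\pi=\mu\otimes\tau\otimes\tau$ and $\tau(dt)=M^{-1}\lambda_{t,1}(t)\,dt$. By Assumptions 1, 4 and 5, the density of $\mu$ lies between $cu$ and $Cu$, and that of $\tau$ lies between $c$ and $C$.

A projection and its kernel share a symbol. Let $P_K$ project $L^2(\mu)$ onto $\mathcal S_K$. Let $Q_j$ project $L^2(\tau)$ onto $\mathcal B_j\ominus\mathcal B_{j-1}$, with $\mathcal B_{-1}=\{0\}$. The spaces $\mathcal S_{2^i}$ are nested, $\mathcal J$ is closed under lowering indices, and $K_{jk}$ is nonincreasing in both indices. Hence the $L^2(\pi)$ projection onto (5) is

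$$
\Pi=\sum_{(j,k)\in\mathcal J}P_{K_{jk}}\otimes Q_j\otimes Q_k.
$$

We call each summand a *block* $P\otimes Q\otimes Q'$, with resolutions $(K,J,J')=(K_{jk},2^j,2^k)$. In Theorem 4.3 there is a single block, with resolutions $(K_s,K_t,K_t)$. In both cases put $d=\sum_{\text{blocks}}KJJ'$. Different blocks have orthogonal ranges in $L^2(du\otimes\tau\otimes\tau)$, whose norm is equivalent to $\|\cdot\|$.

We use the following published facts.

- **(F1)** If Hilbert-valued $A$ and $B$ are measurable for $\sigma$-fields with mixing coefficient $\mathfrak m$, then $|E\langle A,B\rangle-\langle EA,EB\rangle|\le15\,\mathfrak m^{1-2/p}\|A\|_{L^p}\|B\|_{L^p}$ for $2<p\le\infty$ (Dehling and Philipp, 1982, Lemma 2.2).
- **(F2)** For any knots, the coefficient of a B-spline in a spline $g$ is at most $C\sup|g|$ in absolute value, the supremum being over the support of that B-spline (de Boor, 2001, Chapter XI).
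- **(F3)** A symmetric matrix $G$ with bounded bandwidth and spectrum in $[c,C]$ satisfies $|(G^{-1})_{ll'}|\le C'\vartheta^{|l-l'|}$, with $C'$ and $\vartheta<1$ independent of its size (Demko et al., 1984).
- **(F4)** Let $D_h$ be the univariate $q$th difference. On an interval, a continuous $f$ is within $C\sup_h\|D_hf\|_\infty$ of a polynomial of degree less than $q$. Also, $\operatorname{dist}_{L^2}(f,\mathcal B_j)^2\le C2^j\int_0^{2^{-j}}\|D_hf\|^2dh$ for $f\in L^2(T)$ (DeVore and Lorentz, 1993, Chapters 6 and 7).

## S.2 Technical lemmas

**Lemma 1.** *Let $1/2\le\kappa\le1$, $u_m=(m/K)^\kappa$, $I_m=(u_{m-1},u_m]$ and $h_m=|I_m|$. Let $\bar\mu$ have density of order $u^w$, where $w\in\{0,1\}$. Let $P$ project $L^2(\bar\mu)$ onto the splines of order $q$ with these knots. For $u\in I_m$,*

$$
\int|P(u,v)|\,\bar\mu(dv)\le C,\qquad P(u,u)\le\frac{C}{h_mu_m^w}.\tag{S.1}
$$

*If $f$ is continuous and Hilbert-valued, with $\sup_v\|D_hf(v)\|\le Ah^\gamma$ for all $h$ and some $0<\gamma\le q$, then*

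$$
\|f(u)-Pf(u)\|\le CAh_m^\gamma.\tag{S.2}
$$

**Proof.** We have $h_m\asymp K^{-1}(K/m)^{1-\kappa}$ and $\mu_m:=\bar\mu(I_m)\asymp h_mu_m^w$. So $h_m/h_{m'}$ and $\mu_m/\mu_{m'}$ are at most $C(1+|m-m'|)$. The density is of order $u_m^w$ on the right half of $I_m$. Equivalence of norms on polynomials of degree less than $q$ then gives

$$
\int_{I_m}g^2d\bar\mu\asymp\mu_m\sup_{I_m}g^2.\tag{S.3}
$$

By (F2), (S.3) and bounded overlap, the B-splines $B_l/\bar\mu(\operatorname{supp}B_l)^{1/2}$ have a banded Gram matrix with spectrum in $[c,C]$. By (F3),

$$
|P(u,v)|\le C\vartheta^{|m-m'|}(\mu_m\mu_{m'})^{-1/2},\qquad u\in I_m,\ v\in I_{m'}.
$$

This proves (S.1).

For (S.2), testing against unit vectors reduces the claim to scalar $f$. By (F2) and the Hahn–Banach theorem, each coefficient functional extends, with norm at most $C$, to bounded functions on the support of its B-spline. The extensions define a spline-valued operator $S$ that reproduces polynomials. On $I_m$, $|Sf|$ is at most $C$ times the supremum of $|f|$ over the intervals $I_{m'}$ with $|m'-m|<q$. Thus (F4) gives $|f-Sf|\le CAh_m^\gamma$ on $I_m$. Now apply the kernel bound to $f-Pf=(I-P)(f-Sf)$. ∎

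Apply the lemma in the lag with $w=1$, and in time with $w=0$ and $\kappa=1$. Since $h_m\ge c/K$, every block satisfies

$$
uP(u,u)\le CK,\qquad Q(t,t)\le CJ,\qquad\int|Q(t,t')|\,dt'\le C,\tag{S.4}
$$

$$
\Lambda_K:=\int_0^1P(u,u)\,du\le C\sum_{m=1}^K\frac1{u_m}\le\begin{cases}CK,&\kappa<1,\\ CK\log(2K),&\kappa=1.\end{cases}\tag{S.5}
$$

For both equal knots and the knots (4) we have $(1-\kappa)(2\alpha+1)<1$, so

$$
\sum_mh_m^{2\alpha+1}\le CK^{-2\alpha}.\tag{S.6}
$$

**Lemma 2.** *For a deterministic Hilbert-valued function $F$ on $H$,*

$$
E\Big\|\mathbb P_nF-\int F\,d\pi\Big\|\le\frac{C\log n}{\sqrt n}\Big(\int\|F\|^2d\pi\Big)^{1/2}.
$$

**Proof.** Normalize so that $\int\|F\|^2d\pi=1$. Cover $\mathcal D_n$ by $O(n)$ unit squares indexed by $v\in\mathbb Z^2$. Let $\sum^{(v)}$ denote the sum over pairs whose first site is in square $v$, and put $Z_v=(LM)^{-2}\sum^{(v)}F$. By Cauchy–Schwarz,

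$$
E\|Z_v\|^2\le(LM)^{-4}E\Big\{\sum\nolimits^{(v)}\|F\|^2\cdot\sum\nolimits^{(v)}1\Big\}\le C.
$$

For the last inequality, split the double sum according to the number $r\in\{0,1,2\}$ of new sites in the second pair. These sites range over a bounded region, and $\lambda_{s,2+r}\le CL^4$. Each site occurs at most twice. Its times contribute a factor $CM$ per occurrence, because $E\{\#\mathcal T_s\sum_{t\in\mathcal T_s}g(t)\}\le CM^2\int g$ for $g\ge0$.

Let $Z_v'=Z_v1(\|Z_v\|\le n)$, so that $E\|Z_v-Z_v'\|\le C/n$. If $|v-v'|>4$, then $Z_v'$ and $Z_{v'}'$ are independent given the sites. Their conditional means depend only on the sites within distance one of the respective squares. By (F1) with $p=\infty$ and the second moment bound, for all $v,v'$,

$$
|E\langle Z_v'-EZ_v',Z_{v'}'-EZ_{v'}'\rangle|\le C\min\{1,n^2e^{-\delta_2|v-v'|}\}.
$$

The sum over $v,v'$ is $O(n\log^2n)$. Since $\mathbb P_nF=n^{-1}\sum_vZ_v$, the result follows. ∎

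The next lemma gives the gain from infill. As in Guan et al. (2004) and ZL, we classify products by their shared sites. The lag resolution enters only when both sites are shared. Fix $\nu'\in(4,\nu)$ with $\delta_1(1-4/\nu')>2$, and write $X_s=X(s,\cdot)$.

**Lemma 3.** *For a block $\Pi_0=P\otimes Q\otimes Q'$, let $\xi_0(z)=\mathbb P_n\{\Pi_0(z,\cdot)(YY'-R)\}$. Put*

$$
\sigma^2=1+J/M,\qquad x=\sup_s(E\|QX_s\|^{\nu'})^{1/\nu'},
$$

*and define $\sigma',x'$ from $J',Q'$ in the same way. Then*

$$
E\|\xi_0\|^2\le C\Big\{\frac{x^2x'^2}{n}+\frac{\sigma^2x'^2+x^2\sigma'^2}{nL}+\frac{\Lambda_K\sigma^2\sigma'^2}{nL^2}\Big\}.
$$

**Proof.** Use the inner product of $L^2(\tau)$ in each time variable, and condition on the sites. Call $(\mathcal T_s,U_s,\epsilon_{s,\cdot})$ the mark of $s$. Define

$$
W_s=M^{-1}\sum_{t\in\mathcal T_s}Y(s,t)Q(\cdot,t),
$$

and define $W_s'$ using $Q'$. Let $E_0$ integrate out $(X,U,\epsilon)$, and put $Z_{ss'}=(I-E_0)(W_s\otimes W_{s'}')$. With $P(u,v)=0$ for $v>1$,

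$$
\xi_0(u,\cdot,\cdot)=\frac1{nL^2}\sum_{s\ne s'}P(u,|s-s'|)Z_{ss'}.
$$

We have $E(W_s\mid X)=QX_s$. Also $\|W_s\|^2=M^{-2}\sum_{t,t'}Y(s,t)Y(s,t')Q(t,t')$. Put $y(t)=1+X_s(t)^2$. Separating $t=t'$ from $t\ne t'$ and using (S.4) gives

$$
E(\|W_s\|^2\mid X)\le\frac CM\int y(t)Q(t,t)\,dt+C\iint\{y(t)+y(t')\}|Q(t,t')|\,dt\,dt'\le C\sigma^2(1+\|X_s\|^2).\tag{S.7}
$$

Consider two site pairs $(s_1,s_2)$ and $(s_3,s_4)$, with set of common sites $A$. Let $E_A$ integrate out the marks outside $A$. It commutes with $E_0$, since both integrate out independent coordinates. Given $X$ and the marks in $A$, the variables $Z_{s_1s_2}$ and $Z_{s_3s_4}$ are independent. Hence

$$
\Gamma:=E\langle Z_{s_1s_2},Z_{s_3s_4}\rangle=E\langle(I-E_0)V_{12},(I-E_0)V_{34}\rangle,\qquad V_{12}=E_A(W_{s_1}\otimes W'_{s_2}),
$$

with $V_{34}$ defined likewise. There are three cases.

- If $A=\emptyset$, then $V_{12}=QX_{s_1}\otimes Q'X_{s_2}$. By (F1) with $p=\nu'/2$, we get $|\Gamma|\le Cx^2x'^2(1+|s_1-s_3|)^{-\delta_1(1-4/\nu')}$. The last factor is integrable over the plane.
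- If $|A|=1$, then $V_{12}$ is $W_{s_1}\otimes Q'X_{s_2}$ or $QX_{s_1}\otimes W_{s_2}'$. By (S.7), Cauchy–Schwarz and the fourth moments of $X$, we get $|\Gamma|\le C(\sigma^2x'^2+x^2\sigma'^2)$.
- If $|A|=2$, then (S.7) and the independence of the marks give $|\Gamma|\le C\sigma^2\sigma'^2$.

Now average over the sites. The three cases have intensities at most $CL^4$, $CL^3$ and $CL^2$, and one free site contributes the area $O(n)$. In the first two cases the kernel enters through $\{\int_{\mathbb R^2}|P(u,|y|)|\,dy\}^2$, which is bounded by (S.1). In the third it enters through $\int_{\mathbb R^2}P(u,|y|)^2dy\le CP(u,u)$. Divide by $n^2L^4$ and integrate over $u$. ∎

**Lemma 4.** *Let $B=R-\Pi R$, and let $\xi$ be the sum of the $\xi_0$ over all blocks. If $d^2\log^3n=o(n)$, then with probability tending to one, uniformly over the models, $\widehat R$ is unique and*

$$
\|\widehat R-R\|\le3\|B\|+2\|\xi\|.
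$$

**Proof.** By (S.4) and (S.5),

$$
u\,\Pi(z,z)\le Cd,\qquad\int_H\Pi(z,z)\,dz\le Cd\log(2d).
$$

Every $f\in\mathcal V$ satisfies

$$
\sup f^2\le Cd\|f\|^2,\qquad\|f\|^2\le Cd\int f^2d\pi.\tag{S.8}
$$

The first inequality holds because, by Lemma 1 with $w=0$, the projection onto $\mathcal V$ in $L^2(du\otimes\tau\otimes\tau)$ has diagonal at most $Cd$. The second follows from (S.3) on the finest lag mesh, where $1/u_1\le d$.

For $f\in\mathcal V$ define $(G_nf)(z)=\mathbb P_n\{\Pi(z,\cdot)f\}$, and put $\eta(z)=\mathbb P_n\{\Pi(z,\cdot)B\}$. The normal equations of (3) are

$$
G_n(\widehat R-\Pi R)=\xi+\eta.
$$

We have $G_n=\mathbb P_nF$ and $\int F\,d\pi=I$, where $F(z')$ is the operator $f\mapsto f(z')\Pi(\cdot,z')$ on $(\mathcal V,\|\cdot\|)$. By (S.8), its Hilbert–Schmidt norm satisfies

$$
\int\|F\|_{HS}^2\,d\pi\le Cd\int\|\Pi(\cdot,z')\|^2\pi(dz')=Cd\int_H\Pi(z,z)\,dz\le Cd^2\log(2d).
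$$

Lemma 2 gives $E\|G_n-I\|_{HS}\to0$. Next, $E\eta=\Pi B=0$, and

$$
\int\|\Pi(\cdot,z')\|^2B(z')^2\pi(dz')\le Cd\int\Pi(z',z')B(z')^2\pi(dz')\le Cd^2\|B\|^2.
$$

Lemma 2 gives $E\|\eta\|\le Cdn^{-1/2}(\log n)\|B\|$. So with probability tending to one, $\|G_n^{-1}\|\le2$ and $\|\eta\|\le\|B\|$. ∎

**Lemma 5.** *Under Assumption 6, the space (5) satisfies*

$$
\|B\|^2\le C\sum_{\mathcal J}b_{jk}K_{jk}^{-2\alpha}+C\sum_{\mathcal J^c}b_{jk}.
$$

*Moreover, $x_j:=\sup_s(E\|Q_jX_s\|^{\nu'})^{1/\nu'}\le C2^{-cj}$.*

**Proof.** For $j\ge1$, $Q_j$ annihilates $\mathcal B_{j-1}$. By (F4), $\|Q_jf\|^2\le C2^j\int_0^{2^{1-j}}\|D_hf\|^2dh$. For $j=0$, use $\|Q_0f\|\le C\|f\|$. Operators acting on different variables commute, so these bounds can be applied in both time variables. By Assumption 6, $F_{jk}(u)=(Q_j\otimes Q_k)R(u,\cdot,\cdot)$ satisfies

$$
\|F_{jk}(u)\|^2\le Cb_{jk},\qquad\|D_hF_{jk}(u)\|^2\le Cb_{jk}h^{2\alpha}.
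$$

The orthogonal components of $B$ are $(I-P_{K_{jk}})F_{jk}$ on $\mathcal J$ and $F_{jk}$ on $\mathcal J^c$. The first claim now follows from (S.2) and (S.6).

The operator with kernel $F_{jj}(0)$ has rank at most $C2^j$. Bounding its trace by its Hilbert–Schmidt norm gives $E\|Q_jX_s\|^2\le C2^{j/2-2\beta j}$. Also $E\|Q_jX_s\|^\nu\le C$. Hölder's inequality between the exponents $2$ and $\nu$ proves the second claim. ∎

The last two lemmas serve the lower bound. For a function $g$ of the lag, let $\widehat g(\lambda)$ be the planar Fourier transform of $g(|\cdot|)$ at radial frequency $\lambda\ge0$. Let $\varphi(u)=(1-u)_+^2$, the covariance of Askey (1973). It is a polynomial on $[0,1]$, but its corner at the origin of the plane gives it a heavy spectral tail. That tail leaves room for oscillating perturbations.

Take a compactly supported orthonormal wavelet of class $C^{q+4}$ (Daubechies, 1992). Let $\Psi_j^-$ and $\Psi_j^+$ be the $L^2$-normalized wavelets of level $j$ supported in $(0,1/2)$ and $(1/2,1)$, respectively. For large $j$, both sets have cardinality of order $2^j$.

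**Lemma 6.** *We have $\widehat\varphi(\lambda)\asymp(1+\lambda)^{-3}$. Further, let $g_\omega=\sum_l\omega_l\chi_lA_l$ be a finite sum, with independent uniform signs $\omega_l$, wavelets $\chi_l\in\bigcup_{i\le\ell}\Psi_i^+$ and symmetric matrices $A_l$. For every $\varepsilon>0$,*

$$
E\sup_{\lambda\ge0}(1+\lambda)^3\|\widehat g_\omega(\lambda)\|_F\le C_\varepsilon2^{(2+\varepsilon)\ell}\Big(\sum_l\|A_l\|_F^2\Big)^{1/2},
$$

*where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof.** The three-dimensional Fourier transform of $\varphi(|\cdot|)$ at radial frequency $k$ is

$$
8\pi k^{-5}\{k(2+\cos k)-3\sin k\}.
$$

It equals $2\pi/15$ at zero. It is positive for $k>0$, because $k-3\sin k/(2+\cos k)$ has derivative $(1-\cos k)^2/(2+\cos k)^2$. It is therefore of exact order $(1+k)^{-4}$. Integrating out one frequency proves the first claim.

Let $f$ be radial and supported in the annulus $1/2\le|y|\le1$. The standard decay of the Bessel functions $J_0$ and $J_1$ gives

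$$
|\widehat f(\lambda)|+|\widehat f\,'(\lambda)|\le C(1+\lambda)^{-1/2}\|f\|_{L^1}.
$$

For $\chi\in\Psi_i^+$, apply this to $f=(1-2^{-2i}\nabla^2)^2\chi(|\cdot|)$. Its $L^1$ norm is at most $C2^{-i/2}$, and its transform is $(1+2^{-2i}\lambda^2)^2\widehat\chi$. So for $i\le\ell$, the function $w(\lambda)=(1+\lambda)^3\widehat\chi(\lambda)$ satisfies

$$
|w|+|w'|\le C2^{-i/2}(1+\lambda)^{5/2}(1+2^{-i}\lambda)^{-4}\le C2^{2\ell}(1+2^{-\ell}\lambda)^{-1}.
$$

Put $F=(1+\lambda)^3\widehat g_\omega$. It vanishes at infinity, so for $p\ge2$,

$$
\sup\|F\|_F^p\le p\int_0^\infty(\|F\|_F^p+\|F'\|_F^p)\,d\lambda.
$$

The Kahane–Khintchine inequality states that $E\|\sum\omega_ly_l\|^p\le C_p(\sum\|y_l\|^2)^{p/2}$ in any Hilbert space. It bounds the expectation of the right side by $C_p2^{(2p+1)\ell}(\sum\|A_l\|_F^2)^{p/2}$. Take $p>1/\varepsilon$. ∎

**Lemma 7.** *(a) Let $\mathcal O\subseteq\{\pm1\}^m$ contain at least half of all sign vectors, with $m$ large. Suppose that models with covariances $R_\omega$ and data laws $P_\omega$, $\omega\in\mathcal O$, satisfy*

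$$
\|R_\omega-R_{\omega'}\|^2\ge c\theta^2\#\{l:\omega_l\ne\omega_l'\},\qquad\mathrm{KL}(P_\omega,P_*)\le m/100
$$

*for some law $P_*$. Then every estimator has error at least $c'\theta\sqrt m$ with probability at least $1/2$ under some $P_\omega$.*

*(b) If $\Sigma_0,\Sigma_1\succeq I$, then $\mathrm{KL}\{N(0,\Sigma_1),N(0,\Sigma_0)\}\le\frac12\|\Sigma_1-\Sigma_0\|_F^2$.*

*(c) Consider two Gaussian models with $U=0$ and standard normal errors, whose covariances differ by a function $g$ vanishing for $u>1$. The divergence between their data laws is at most*

$$
CnL^2M^2\big\{\|g\|^2+\|g(0,\cdot,\cdot)\|^2+\sup_tg(0,t,t)^2\big\}.
$$

**Proof.** Part (a) is the usual packing argument (Tsybakov, 2009, Chapter 2). A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. So $\mathcal O$ contains at least $e^{m/8}/2$ points at mutual distance more than $m/4$. By Fano's inequality, any test between them has average error probability at least $1-(m/100+\log2)/(m/8-\log2)\ge1/2$.

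For (b), put $A=\Sigma_1-\Sigma_0$. The sum of the two directed divergences is $\frac12\operatorname{tr}(\Sigma_0^{-1}A\Sigma_1^{-1}A)\le\frac12\|A\|_F^2$.

For (c), apply (b) given the design, and then average. The three terms bound, respectively, the entries from different sites, the off-diagonal entries within a site, and the diagonal entries. ∎

## S.3 Proofs of the main theorems

### S.3.1 Proof of Theorem 4.1

For $(j,k)\in\mathcal J$ we have $K_{jk}^{2\alpha}2^{2\beta(j+k)}\le n\log^2n$. Hence $j+k\le C\log n$, $\#\mathcal J\le C\log^2n$, and

$$
d\le C(\log^2n)(n\log^2n)^{1/\{2\min(\alpha,\beta)\}}.
$$

Since $\alpha,\beta>1$, Lemma 4 applies. By Markov's inequality, it remains to prove $\|B\|^2+E\|\xi\|^2\le C\rho_n^2$.

Sum Lemma 3 over the blocks, using (S.5) and $\sum_jx_j^2\le C$. This gives

$$
E\|\xi\|^2\le C\Big\{\frac1n+\frac{\log n}{nL}+(nLM)^{-\frac{2\beta}{2\beta+1}}+\sum_{\mathcal J}K_{jk}v_{jk}\Big\}.
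$$

The second term is at most $n^{-1}+(\log^2n)/(nL^2)\le C\rho_n^2$.

Put $r=2\alpha/(2\alpha+1)$ and $\phi(b,v)=\min(b,b^{1-r}v^r)$. On $\mathcal J$ we have $b_{jk}\ge v_{jk}$, and the choice of $K_{jk}$ gives

$$
b_{jk}K_{jk}^{-2\alpha}+K_{jk}v_{jk}\le C\phi(b_{jk},v_{jk})+\frac{C}{n\log^2n}.
$$

Every index outside $\mathcal J$ belongs to at least one of three groups.

- If $b_{jk}<v_{jk}$, then $b_{jk}=\phi(b_{jk},v_{jk})$.
- The $b_{jk}$ smaller than $1/(n\log^2n)$ sum to $O(1/n)$.
- The $b_{jk}$ with $2^{\max(j,k)}>(nLM)^{1/(2\beta+1)}$ sum to $O\{(nLM)^{-2\beta/(2\beta+1)}\}$.

By Lemma 5, it is now enough to bound $S=\sum_{j,k\ge0}\phi(b_{jk},v_{jk})$.

Let $N_i=nL^2M^i$, so that $v_{jk}=N_0^{-1}+(2^j+2^k)N_1^{-1}+2^{j+k}N_2^{-1}$. The function $\phi$ is subadditive in $v$, and $\phi(yb,v)\le y^{1-r}\phi(b,v)$ for $y\le1$. Therefore

$$
S\le CN_0^{-r}+C\sum_{m\ge0}g_{N_1}(m)+\sum_{m\ge0}(m+1)g_{N_2}(m),
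$$

where

$$
g_N(m)=\min\big\{2^{-2\beta m},\ N^{-r}2^{2(\alpha-\beta)m/(2\alpha+1)}\big\}.
$$

The two entries of this minimum cross at $2^m=N^{1/(2\beta+1)}$, where both equal $N^{-2\beta/(2\beta+1)}$.

- If $\alpha<\beta$, the second entry decreases geometrically, and $S\le CN_0^{-r}$.
- If $\alpha>\beta$, the terms decrease geometrically on both sides of the crossing. The two sums are $O(N_1^{-2\beta/(2\beta+1)})$ and $O(N_2^{-2\beta/(2\beta+1)}\log N_2)$, and $N_1\ge nLM$.
- If $\alpha=\beta$, the two sums are $O(N_1^{-r}\log N_1)$ and $O(N_2^{-r}\log^2N_2)$. Since $N_1^2=N_0N_2$, the first is $O(N_0^{-r}+N_2^{-r}\log^2N_2)$.

In each case $S\le C\rho_n^2$, which proves the first claim. Under (6), $\alpha>p_s$ and $\beta>p_t$, so the logarithm in (2) is absorbed by the larger exponent. This gives (7). ∎

### S.3.2 Proof of Theorem 4.2

It suffices to prove the bound for each term of (2), and then to use the largest term for each $n$.

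All fields below are Gaussian, with bounded variance and with covariance vanishing for $u\ge1$. Hence Assumption 3 holds. Errors are standard normal, and $U=0$ except in Part II. We verify Assumptions 2 and 6 with some constant. Multiplying $X,U,\epsilon$ by a fixed small number then gives the prescribed $C_0$.

We first give a criterion for Assumption 6. Let $\mathcal W_j$ be the span of $\Psi_j^-\cup\Psi_j^+$ for $j\ge1$, and let $\mathcal W_0$ be the constants. Smoothness and bounded overlap of the wavelets give

$$
\|D_hf\|\le C\min(1,2^jh)^q\|f\|\quad(f\in\mathcal W_j),\qquad\sum_{\chi\in\Psi_i^+}|D_h\chi(u)|\le C2^{i/2}\min(1,2^ih)^q.
$$

Also $\sum_j2^{-\gamma j}\min(1,2^jh)^q\le Ch^\gamma$ for $0<\gamma<q$. By the triangle inequality, Assumption 6 holds for any finite sum

$$
\varphi(u)\sum_{j,k}F_{jk}+\sum_i\sum_{\chi\in\Psi_i^+}\chi(u)\sum_{j,k}F_{\chi jk}
$$

with $F_{jk},F_{\chi jk}\in\mathcal W_j\otimes\mathcal W_k$, provided that

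$$
\|F_{jk}\|\le C2^{-\beta(j+k)},\qquad\|F_{\chi jk}\|\le C2^{-(\alpha+1/2)i-\beta(j+k)}.\tag{S.9}
$$

**Part I: the term $n^{-1/2}$.** Fix a nonzero $g\in C_c^\infty(1/2,1)$, so that $|\widehat g(\lambda)|\le C(1+\lambda)^{-6}$. Let $X(s,t)=\zeta(s)$ have covariance $\varphi+\theta g$, with $\theta=0$ or $\theta=c_*n^{-1/2}$. By Lemma 6, $f_\theta=\widehat\varphi+\theta\widehat g$ is positive, so both fields exist. Both covariances are infinitely differentiable on $[0,1]$.

Let $w=\operatorname{diam}(\mathcal D_n)+2$. By Poisson summation, $\zeta$ has on $\mathcal D_n$ the law of

$$
\sum_{\lambda\in(2\pi/w)\mathbb Z^2}\{A_\lambda\cos(\lambda\cdot s)+A_\lambda'\sin(\lambda\cdot s)\},
$$

with independent $N\{0,f_\theta(|\lambda|)/w^2\}$ coefficients. The data are generated from these coefficients by a mechanism not involving $\theta$. The divergence between the two data laws is therefore at most

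$$
C\theta^2\sum_\lambda(\widehat g/\widehat\varphi)^2(|\lambda|)\le C\theta^2w^2\le Cc_*^2.
$$

For small $c_*$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two laws, the error is then at least $c_*n^{-1/2}\|g\|/2$ with probability at least $1/4$.

Each remaining part specifies a sample size $N$ and an index $\gamma$. Let $\ell$ be the least integer with $2^{(2\gamma+1)\ell}\ge N$, and put $\theta=c_*2^{-(\gamma+1/2)\ell}$ with $c_*\le1$. The law $P_*$ is obtained by setting $\theta=0$. We will verify the separation condition of Lemma 7(a) and the bound

$$
\mathrm{KL}(P_\omega,P_*)\le CN\theta^2m.\tag{S.10}
$$

Since $N\theta^2\le c_*^2$, Lemma 7(a) then gives a lower bound of order $\theta\sqrt m$ for small $c_*$.

**Part II: the spatial term.** Take $N=nL^2$ and $\gamma=\alpha$. Let

$$
R_\omega=\varphi+g_\omega,\qquad g_\omega(u)=\theta\sum_{\chi\in\Psi_\ell^+}\omega_\chi\chi(u),\qquad m\asymp2^\ell.
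$$

Condition (S.9) holds, and separation follows from orthonormality. Lemma 6 with $\varepsilon<\alpha-2$ gives $E\sup(1+\lambda)^3|\widehat g_\omega|\to0$. So $\widehat\varphi+\widehat g_\omega\ge0$ for at least half of the signs. For these signs, let $X(s,t)=\zeta(s)$ have covariance $R_\omega$.

Let the nuggets be standard normal and constant in time. The data depend on $\omega$ only through the vector $(\zeta(s)+U_s)_{s\in\mathcal N}$. By Lemma 7(b), the divergence is at most $E\sum_{s\ne s'}g_\omega(|s-s'|)^2\le CN\theta^2m$. Finally, $\theta\sqrt m\asymp N^{-\alpha/(2\alpha+1)}$.

**Part III: the temporal term.** Take $N=nLM$ and $\gamma=\beta$. Let $\zeta$ have covariance $\varphi$, and put

$$
X(s,t)=\zeta(s)f_\omega(t),\qquad f_\omega=1+\theta\sum_{\chi\in\Psi_\ell^+}\omega_\chi\chi,\qquad m\asymp2^\ell.
$$

Then $R_\omega=\varphi\,f_\omega\otimes f_\omega$ satisfies (S.9). Since $\int f_\omega=1$, integrating out one variable gives

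$$
\|f_\omega\otimes f_\omega-f_{\omega'}\otimes f_{\omega'}\|\ge\|f_\omega-f_{\omega'}\|,
$$

which proves separation. Revealing $\zeta$ can only increase the divergence. It is thus at most $\frac12E\sum_{s,t}\zeta(s)^2\{f_\omega(t)-1\}^2\le CN\theta^2m$. Here $\theta\sqrt m\asymp N^{-\beta/(2\beta+1)}$.

**Part IV: the last term with $\iota=1/2$.** Take $N=nL^2M^2$ and $\gamma=\beta$. For $\ell/5\le k\le\ell/4$, write $j=\ell-k$ and $a_k=2^{-(2\beta+1/2)k}$. For $\chi\in\Psi_k^-$, put $y_\chi=\sum_{\chi'\in\Psi_j^+}\omega_{\chi\chi'}\chi'$. There are $m\asymp\ell2^\ell$ signs. Define

$$
R_\omega=\varphi\,\Sigma_\omega,\qquad\Sigma_\omega=\sum_k\sum_{\chi\in\Psi_k^-}a_k(\chi+\theta a_k^{-1}y_\chi)^{\otimes2}.
$$

This is a covariance for every $\omega$.

The component of $\Sigma_\omega$ at levels $(k,k)$ has norm at most $Ca_k2^{k/2}=C2^{-2\beta k}$. The components at levels $(k,j)$ and $(j,k)$ have norm at most $Cc_*2^{-\beta\ell}$, and they give the separation. The component at levels $(j,j)$ has squared norm

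$$
\theta^4a_k^{-2}\sum_{\chi,\tilde\chi\in\Psi_k^-}\langle y_\chi,y_{\tilde\chi}\rangle^2.
$$

The terms with $\chi=\tilde\chi$ sum to at most $C2^{k+2j}$. Under uniform random signs, the other terms have total mean at most $C2^{2k+j}$. By Markov's inequality, their sum is at most $2^{k+2j}$ for every $k$, except with probability $O(\ell2^{-\ell/2})$. Keep the signs for which this holds. The $(j,j)$ component then has norm at most

$$
C\theta^2a_k^{-1}2^{j+k/2}=Cc_*^22^{-2\beta j}\le Cc_*^22^{-\beta\ell}.
$$

Thus (S.9) holds. Writing $\Sigma_*$ for the kernel with $\theta=0$, we also get $\|\Sigma_\omega-\Sigma_*\|^2\le C\theta^2m$.

The functions $\chi$ and $y_\chi$ have disjoint supports. So on the diagonal, $\Sigma_*(t,t)\le C\sum_ka_k2^k\le C$ and

$$
0\le(\Sigma_\omega-\Sigma_*)(t,t)\le C\theta^22^\ell\sum_ka_k^{-1}\le Cc_*^22^{-\beta\ell}.
$$

Lemma 7(c) gives (S.10), and $\theta\sqrt m\asymp N^{-\beta/(2\beta+1)}\sqrt{\log N}$.

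**Part V: the last term when $\alpha=\beta$.** Take $N=nL^2M^2$ and $\gamma=\alpha$. Set

$$
\varepsilon=\frac{\alpha-2}{3},\qquad\delta=\frac{\varepsilon}{2\alpha+1}<\frac16.
$$

Let $\mathcal E$ be the union of the sets $\Psi_j^\pm$ over $\delta\ell/2\le j\le\delta\ell$. Attach a sign to each triple $(\chi,\chi',\chi'')\in\Psi_i^+\times\Psi_j^-\times\Psi_k^+$ with $\delta\ell/2\le j,k\le\delta\ell$ and $i+j+k=\ell$. There are $m\asymp\ell^22^\ell$ triples. Define

$$
R_\omega(u,\cdot,\cdot)=2^{-\varepsilon\ell}\varphi(u)\sum_{\chi'\in\mathcal E}\chi'\otimes\chi'+\theta\sum\omega_{\chi\chi'\chi''}\,\chi(u)(\chi'\otimes\chi''+\chi''\otimes\chi').
$$

Since $2^{-\varepsilon\ell}\le2^{-(2\beta+1)j}$ for $j\le\delta\ell$, the first sum satisfies (S.9) and has bounded diagonal. For the second sum,

$$
\|F_{\chi jk}\|\le C\theta2^{(j+k)/2}=Cc_*2^{-(\alpha+1/2)i-\beta(j+k)},
$$

as (S.9) requires. Its summands are orthogonal, which gives the separation.

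In the orthonormal system $\mathcal E$, $R_\omega$ is the symmetric matrix function $2^{-\varepsilon\ell}\varphi I+g_\omega$, with $g_\omega$ as in Lemma 6 and $\|A_l\|_F^2=2\theta^2$. That lemma gives

$$
E\sup_\lambda(1+\lambda)^3\|\widehat g_\omega(\lambda)\|_F\le C\ell2^{(2+\varepsilon-\alpha)\ell}=C\ell2^{-2\varepsilon\ell}=o(2^{-\varepsilon\ell}).
$$

So for at least half of the signs, the matrix $2^{-\varepsilon\ell}\widehat\varphi I+\widehat g_\omega$ is positive semidefinite at every frequency. It is integrable over the plane. Hence there is a stationary Gaussian vector field $(\zeta_{\chi'})_{\chi'\in\mathcal E}$ with covariance $2^{-\varepsilon\ell}\varphi I+g_\omega$, and $X(s,t)=\sum_{\chi'}\zeta_{\chi'}(s)\chi'(t)$ has covariance $R_\omega$.

The perturbation vanishes at $u=0$, so Lemma 7(c) gives (S.10). Finally, $\theta\sqrt m\asymp N^{-\beta/(2\beta+1)}\log N$. ∎

### S.3.3 Proof of Theorem 4.3

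There is one block, and $d=K_sK_t^2$ satisfies the condition of Lemma 4. With each operator acting on its own variable,

$$
B=(I-P)R+P(I-Q)R+PQ(I-Q')R.
$$

Apply Lemma 1 with $\gamma$ equal to the spline order, and (S.6) with $\alpha=p_s$. This gives $\|B\|\le C(K_s^{-p_s}+K_t^{-p_t})$.

In Lemma 3 we have $x=x'\le C$ and $\sigma^2=\sigma'^2=1+K_t/M$. Since $2\sigma^2/L\le1+\sigma^4/L^2$,

$$
E\|\xi\|^2\le\frac Cn\Big\{1+\frac{1+\Lambda_{K_s}}{L^2}\Big(1+\frac{K_t}M\Big)^2\Big\}.
$$

Both claims follow from (S.5) and Lemma 4. ∎
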